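# Second-Order Optimal Regret in Multi-Player Dueling Bandits and the Price of Sharing Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal group regret in cooperative dueling bandits grows as $C_1\log T$, whatever the number of players, and tight bounds on the following terms have been an open problem. We determine the next term exactly, for almost every preference matrix and every connected network. It equals $C_2\log\log T$, where $C_2$ includes the cost of learning which opponent eliminates each arm most cheaply. This cost can be quadratic in the number of arms, and the result is new even for one player. Decentralization first has a price at the same order. If $M$ players must share the regret equally and may exchange $\beta\log_2\log T$ bits, the optimal coefficient becomes $C_2+(1/2-\beta)_+\Phi_M$, where $\Phi_M$ solves a packing problem and grows linearly in $M$. The threshold $\beta=1/2$ depends neither on the number of players nor on the number of arms. It is attained by broadcasting a single checksum.

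## 1 INTRODUCTION

In a dueling bandit (Yue et al., 2012), a learner compares two of $K$ arms in each round and observes which one wins. When a Condorcet Winner (CW) exists, the optimal regret is $(C_1+o(1))\log T$ for an explicit instance-dependent $C_1$ (Komiyama et al., 2015). Raveh, Honda and Sugiyama (2025) showed that the same constant is optimal for $M$ cooperating players. They attain it with a leader who does all the exploration, and their remainder is
$$O\big(M(D+K^{2+\epsilon}\log\log T)+K\log T/\log\log T\big),$$
where $D$ is the diameter of the network. They also give a distributed algorithm in which everyone explores and communicates in every round. They leave tight bounds on the non-leading terms as an open problem.

Two basic questions depend on these terms. The first is whether an optimal learner must pay for the quadratic number of pairs, given that only $K-1$ pairs contribute to $C_1$. The second is whether players can share the burden of exploration at no cost without sharing their data. We answer both. Our contributions are:

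- We prove a second-order lower bound with coefficient $C_2$. It contains a second allocation problem of Lai–Robbins type, whose horizon is $\log T$ and whose actions are the pairs of arms.
- We prove that sharing the regret equally with $\beta\log_2\log T$ bits adds $(1/2-\beta)_+\Phi_M$ to this coefficient.
- We give an algorithm that attains these bounds for all $K$, $M$ and $\beta$ on every connected graph. It also has regret $O(\log T/\Delta_{\min})$ uniformly over instances.

The horizon is known, and the asymptotics are in $T$ with the matrix and the network fixed. Section 2 sets up the problem and Section 3 states the lower bounds. Sections 4 and 5 present the two parts of the algorithm, Section 6 evaluates the constants, and Section 7 concludes. Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 PROBLEM FORMULATION

A preference matrix $Q\in[0,1]^{K\times K}$ satisfies $q_{ij}+q_{ji}=1$. The class $\mathcal Q_{\rm CW}$ consists of those with a CW, that is, an arm $w$ such that $\Delta_i:=q_{wi}-1/2>0$ for all $i\ne w$. We set $\Delta_w=0$ and $\Delta_{\min}=\min_{i\neq w}\Delta_i$.

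In each round $t\le T$, player $m\in[M]$ draws a pair $(i_m(t),j_m(t))$ and observes an independent Bernoulli outcome with mean $q_{i_m(t)j_m(t)}$. The individual and group regrets are
$$\mathcal R_m(T)=\sum_{t\le T}\frac{\Delta_{i_m(t)}+\Delta_{j_m(t)}}2,\qquad \mathcal R(T)=\sum_m\mathcal R_m(T).$$
The players are the vertices of a connected graph of diameter $D$. Messages are relayed along edges, so a broadcast takes at most $D$ rounds. Each player knows $K,M,D,T$ and her own label, may randomize privately, and learns about the others only through messages.

Throughout, $L=\log T$ and $\ell=\log\log T$. We write $\mathrm{KL}(p,q)$ for the Bernoulli divergence and $\|\cdot\|$ for the entrywise maximum norm. Asymptotic notation may hide dependence on $Q,K,M,D$. A bound is called *uniform* if its constants do not depend on $Q$.

**Plans.** For $i\ne w$ let $\mathcal O_i=\{j:q_{ij}<1/2\}$. For $j\in\mathcal O_i$ define
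$$c_{ij}=\frac{\Delta_i+\Delta_j}{2},\qquad d_{ij}=\mathrm{KL}(q_{ij},1/2),\qquad \rho_{ij}=\frac{c_{ij}}{d_{ij}}.$$
Thus $\rho_{ij}$ is the regret per unit of evidence against $i$ when the opponent is $j$. Let $\rho_i=\min_j\rho_{ij}$, and let $b(i)$ be the smallest minimizer. The first-order constant is $C_1(Q)=\sum_{i\ne w}\rho_i$.

The *plan* of $Q$ is $p(Q)=(w,b)$. A matrix without a CW is assigned the default plan $w=1$, $b\equiv1$. The $K-1$ pairs $\{i,b(i)\}$ are *main pairs*, and all other pairs of distinct arms are *side pairs*. The *excess cost* of $e=\{i,j\}$, where $j\in\mathcal O_i$, is
$$a_e=c_{ij}-\rho_id_{ij}.$$

We call $Q\in\mathcal Q_{\rm CW}$ *regular* if its off-diagonal entries avoid $\{0,1/2,1\}$ and every minimizer $b(i)$ is unique. Then $a_e$ is zero on main pairs and positive on side pairs. Regular matrices form an open set on which the plan is locally constant. They have full Lebesgue measure in $\mathcal Q_{\rm CW}$ (Lemma C.1).

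**Definition 2.1.** An algorithm is *efficient* if both of the following hold.

(a) There is a constant $B$ such that $\mathbb E\mathcal R(T)\le B\log T/\Delta_{\min}$ for all $T\ge2$ and $Q\in\mathcal Q_{\rm CW}$.

(b) $\mathbb E\mathcal R(T)\le C_1(Q)L+o(L^\epsilon)$ for every regular $Q$ and every $\epsilon>0$.

Condition (a) is the usual finite-time guarantee, with $B$ allowed to depend on $K$ and the graph. Garivier et al. (2019) impose a condition of this kind in their second-order lower bound for ordinary bandits. Condition (b) is the consistency requirement of Lai and Robbins (1985), applied to the remainder.

**Definition 2.2.** An algorithm is *balanced* if, for every regular $Q$ and $\xi>0$,
$$\mathbb P\big(\max_m\mathcal R_m(T)>(C_1/M+\xi)L\big)\to0 .$$
Its *transcript* $\Pi$ lists all messages with their senders, receivers and rounds. The algorithm has *rate* $\beta\geq 0$ if the number $\nu_T$ of possible transcripts is at most $L^{\beta+o(1)}$.

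Rate $\beta$ thus allows $(\beta+o(1))\log_2\log T$ bits in total, including information carried by timing or silence. Balance concerns realized regret, so choosing a leader at random does not achieve it.

We study the normalized remainder
$$\Psi_T(Q)=\frac{\mathbb E\mathcal R(T)-C_1(Q)\log T}{\log\log T}.$$

## 3 SECOND-ORDER LOWER BOUND

Fix a regular $Q$. Let $\mathrm{Alt}(Q)$ be the set of regular matrices that agree with $Q$ on its main pairs but have a different plan. Drawing only main pairs cannot distinguish these matrices from $Q$. Define
$$S(Q)=\inf\Big\{\sum_{e\text{ side}}a_e\eta_e:\ \eta\ge0,\ \sum_{e\text{ side}}\eta_e\,\mathrm{KL}(q_e,q'_e)\ge1\ \ \forall Q'\in\mathrm{Alt}(Q)\Big\}.\tag{1}$$
This is finite because the plan is locally constant. The second-order constant is
$$C_2(Q)=S(Q)-\sum_{i\ne w}\kappa_i\rho_i,\qquad \kappa_i=\begin{cases}5/2&\text{if } b(i)=w,\\ 3/2&\text{if } b(i)\ne w.\end{cases}$$

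A *share matrix* $s=(s_{im})_{i\ne w,\,m\in[M]}$ has nonnegative entries and unit row sums. Let $k_i(s)$ be the number of nonzero entries in row $i$, and define
$$\Phi_M(Q)=\min\Big\{\sum_{i\neq w}\rho_i\,(k_i(s)-1):\ \sum_{i\ne w}\rho_is_{im}\le \frac{C_1}M\ \ \forall m\Big\}.$$
In this problem, items of sizes $\rho_i$ are packed into $M$ equal bins, and each cut of item $i$ costs $\rho_i$.

**Theorem 3.1.** *Every efficient algorithm satisfies the following.*

*(a) $\liminf_T\Psi_T(Q)\ge C_2(Q)-C_1(Q)/2$ for every regular $Q$.*

*(b) $\limsup_T\Psi_T(Q)\ge C_2(Q)$ for almost every $Q\in\mathcal Q_{\rm CW}$.*

*(c) If the algorithm is balanced and has rate $\beta$, then for almost every $Q\in\mathcal Q_{\rm CW}$,*
$$\limsup_T\Psi_T(Q)\ge C_2(Q)+(1/2-\beta)_+\Phi_M(Q).$$

*More precisely, there are sets $\mathcal X_T$ of measure $O(1/\ell)$ such that, for every regular $Q$, (b) and (c) hold with $\liminf$ along the horizons for which $Q\notin\mathcal X_T$.*

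Parts (a) and (b) also hold for centralized algorithms. The exceptional sets play the same role as in Rissanen's (1984) theorem: an algorithm may guess a few parameter values in advance.

**Proof Outline.** Regret splits into the cost of evidence against each arm and the excess cost of side pairs. Condition 2.1(a) forces $L-(\kappa_i+1/2)\ell$ units of evidence against arm $i$. A wrong plan wastes regret of order $L$, so it may be followed only with probability $L^{-1+o(1)}$. This gives the constraints in (1). A player who collects evidence also learns the relevant entry of $Q$ to accuracy about $L^{-1/2}$, which costs another $\ell/2$ units of divergence. Given the transcript, the players are independent, so each player working on an arm pays this cost again, except for the part that the transcript reveals. The full proof is in Appendix B.

## 4 CHOOSING THE PLAN WITH A LEADER

Player 1 acts as the leader and chooses a plan. Every step of Algorithms 1 and 2 is padded to its maximal length, so all messages are sent in predetermined rounds. An idle player draws the current candidate against itself. The initial candidate is arm 1. Set
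$$h=\log\ell,\qquad r=\ell^{-1/8},\qquad n_0=\lceil\sqrt\ell\rceil,\qquad n_1=\lceil h\ell\rceil .$$
An integer vector $n=(n_e)$, indexed by pairs and with $n_0\le n_e\le n_1$, *certifies* a regular matrix $\tilde Q$ if
$$\sum_e n_e\,\mathrm{KL}(x_e,q'_e)\ge\ell\tag{2}$$
for every preference matrix $X$ with $\|X-\tilde Q\|\le2r$ and every regular $Q'$ with $p(Q')\ne p(\tilde Q)$.

**Algorithm 1: Planning.**

1. The leader draws each pair $n_0$ times and forms the empirical matrix $\tilde Q$. She broadcasts the winner of $p(\tilde Q)$ as the candidate.
2. If $\tilde Q$ is regular and can be certified, she chooses a certifying $n$ that minimizes $\sum_ea_e(\tilde Q)n_e$. She draws each pair $e$ another $n_e$ times and forms the empirical matrix $X$ of these draws. If $\|X-\tilde Q\|\le2r$, she *accepts*, setting $Y=\tilde Q$ and, for every arm $i$,
$$V_i=\Big\lfloor\sum_{j\ne i}n_{ij}\,\mathrm{KL}\big(\min\{\tilde q_{ij}+2r,\tfrac12\},\tfrac12\big)\Big\rfloor .$$
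3. If she has not accepted, she draws each pair another $n_1$ times, lets $Y$ be the empirical matrix of these draws, and sets $V=0$.
4. She broadcasts $(\hat w,\hat b)=p(Y)$ and $V$. The candidate becomes $\hat w$.

The credit $V_i$ records evidence already collected against arm $i$. It is deducted later, so planning is charged only its excess cost.

**Lemma 4.1.** *Algorithm 1 lasts $O(h\ell)$ rounds and has the following properties.*

*(a) Uniformly over $\mathcal Q_{\rm CW}$, $\mathbb P(\|Y-Q\|>r)=O(e^{-\ell^{1/4}})$ and $\mathbb Ee^{V_w}\le2$.*

*(b) For regular $Q$, $\mathbb P(p(Y)\ne p(Q))=O(1/L)$.*

*(c) For regular $Q$, its expected group regret is at most $S(Q)\ell+\sum_{i\ne w}\rho_i\mathbb EV_i+o(\ell)$.*

The proof is in Appendix C.

## 5 DISTRIBUTED VERIFICATION WITH A CHECKSUM

The players now verify that each arm $i\ne\hat w$ loses to $\hat b(i)$. They use mixture tests (Robbins, 1970). For outcomes $y_1,y_2,\dots\in\{0,1\}$, an interval $J\subseteq[0,1/2]$ of positive length and a quota $\lambda$, let
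$$E_n=\frac1{|J|}\int_J\prod_{t\le n}(2x)^{y_t}(2-2x)^{1-y_t}\,dx,\qquad \tau(J,\lambda)=\min\{n:E_n\ge e^\lambda\}.$$
Since $E_n\le2^n$, we always have $\tau\ge\lambda$.

**Lemma 5.1.** *Let the $y_t$ be independent Bernoulli$(\theta)$ variables, and let $\ell\le\lambda\le L$.*

*(a) If $\theta=1/2+\Delta$ with $\Delta>0$, then $\mathbb P(\tau<\infty)\le e^{-(1+2\Delta)\lambda}$.*

*In (b) and (c), assume that $[\theta,\theta+\lambda^{-1/2}]\subseteq J$.*

*(b) If $(1/2-\theta)^2\ge2\lambda^{-1/2}$, then $\mathbb E\tau\le2\lambda/(1/2-\theta)^2$.*

*(c) For fixed $\theta\in(0,1/2)$ and $\xi>0$, with $d=\mathrm{KL}(\theta,1/2)$,*
$$d\,\mathbb E\tau\le\lambda+\log(|J|\sqrt\lambda)+O(1),\qquad \mathbb P(d\tau>\lambda+\xi L)=O(1/L).$$

A short interval makes a test cheaper, but broadcasting one interval per arm would multiply the communication by $K-1$. The leader instead broadcasts only the *sum* of her estimates. A follower predicts each entry by subtracting her own estimates of the other entries.

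Her predictions depend on one another in a circle. Each test is nevertheless valid, because its interval is independent of its own data. Joint validity across arms is not needed, since only one arm is the true CW.

Let
$$\sigma=\min\{\beta,1/2\},\qquad n_2=\lceil\ell+L^{2\sigma}/\ell\rceil,\qquad v=\ell/\sqrt{n_2}.$$
For $i\ne\hat w$, the evidence still required is
$$z_i=\begin{cases}L-3\ell-V_i&\text{if }\hat b(i)=\hat w,\\ L-2\ell-V_i&\text{otherwise.}\end{cases}$$
*Stream $(i,m)$* is the sequence of fresh outcomes of player $m$'s draws of $(i,\hat b(i))$, where 1 denotes a win for $i$.

**Algorithm 2: Verification.**

1. *Shares.* The leader chooses and broadcasts a share matrix $s$.
   - In *leader mode*, $s_{i1}=1$ for all $i$.
   - In *shared mode*, $s$ minimizes $\sum_i\rho_i(Y)(k_i(s)-1)$ among share matrices whose entries are multiples of $1/\lfloor\ell\rfloor$ and which satisfy $\sum_i\rho_i(Y)s_{im}\le C_1(Y)/M+1/h$ for all $m$. If $Y$ has no CW or there is no such matrix, she uses leader mode.

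   The quotas are $\lambda_{im}=n_2+s_{im}(z_i-Mn_2)$, so that $\sum_m\lambda_{im}=z_i$.
2. *Checksum.* Each player $m$ draws the first $n_2$ outcomes of each of her streams and computes their means $\hat\theta_{im}$. The leader broadcasts $\Sigma$, which is $\sum_i\hat\theta_{i1}$ rounded to the nearest multiple of $v$.
3. *Intervals.* The leader uses $J_{i1}=[0,1/2]$. A follower $m$ projects $\Sigma-\sum_{k\ne i,\hat w}\hat\theta_{km}$ onto $[0,1/2]$ and lets $J_{im}$ be the set of points of $[0,1/2]$ within $2Kv$ of the result.
4. *Tests.* Each player $m$ continues each stream $(i,m)$ until $\tau_{im}=\tau(J_{im},\lambda_{im})$, with the first $n_2$ outcomes included in the test. The test stops and *fails* if this requires more than $\lceil hL\rceil$ draws.
5. *Decision.* Each player broadcasts whether any of her tests failed. If none did, everyone *commits* to $(\hat w,\hat w)$. Otherwise, each player runs the elimination routine of Appendix D.2 on fresh draws.

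We assume that $T$ exceeds a constant $T_0(K,M,D)$, so that the schedule fits and $z_i\ge L/2\ge Mn_2$. For smaller $T$ the players act arbitrarily.

**Theorem 5.2.** *On every connected graph and for every $\beta\ge0$, Algorithm 1 followed by Algorithm 2 is efficient and has rate $\beta$.*

*(a) In leader mode, $\limsup_T\Psi_T(Q)\le C_2(Q)$ for every regular $Q$.*

*(b) In shared mode, the algorithm is balanced, and for every regular $Q$,*
$$\limsup_T\Psi_T(Q)\le C_2(Q)+(1/2-\beta)_+\Phi_M(Q).$$

By Theorem 3.1, both bounds are equalities for almost every $Q$, and neither can be improved within its class on a set of positive measure. Thus a leader attains $C_2$ with $o(\log\log T)$ bits. For $M\ge2$, a balanced group attains it exactly when $\beta\ge1/2$, since $\Phi_M>0$ almost everywhere (Proposition 6.1).

**Proof Outline.** The factor $1+2\Delta$ in Lemma 5.1(a) permits thresholds below $L$ while preserving the uniform guarantee. By Lemma 5.1(c), the leader's initial estimate of an entry costs $\sigma\ell$ units of evidence. Each of the $k_i$ players with a positive share pays another $(1/2-\sigma)\ell$. The total is $\ell/2+(k_i-1)(1/2-\sigma)\ell$, which matches the lower bound. The full proof is in Appendix D.

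**Remark 5.3.** If $\Delta_{\min}$ in Definition 2.1(a) is replaced by $\Delta_{\min}^\alpha$ with $\alpha\ge1$, both theorems hold with every $\kappa_i$ increased by $\alpha-1$. One lowers each $z_i$ by $(\alpha-1)\ell$ and adjusts the powers in (4) and (11). The constants $S$ and $\Phi_M$ are unaffected.

## 6 EXAMPLES

**Proposition 6.1.** *(a) Suppose that $Q$ is regular and $b\equiv w$. For distinct $i,j\ne w$, let $t_{ij}\in(0,1/2)$ solve $\mathrm{KL}(t_{ij},1/2)=(\Delta_i+\Delta_j)/(2\rho_i)$, with $t_{ij}=0$ if there is no solution. Then*
$$S(Q)=\sum_{e=\{i,j\}\not\ni w}\frac{a_e}{\min\{\mathrm{KL}(q_{ij},t_{ij}),\ \mathrm{KL}(q_{ji},t_{ji})\}}.$$

*(b) For almost every $Q\in\mathcal Q_{\rm CW}$, $(M-1)\min_i\rho_i\le\Phi_M(Q)\le(M-1)\max_i\rho_i$.*

**A noisy ranking.** Let $q_{ij}=1/2+\Delta$ for all $i<j$. As $\Delta\to0$, we have $\rho_i\sim1/(4\Delta)$, $a_e=\Delta/2$ on side pairs, and $1/2-t_{ij}\sim\sqrt2\Delta$. Hence
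$$C_1\sim\frac{K-1}{4\Delta},\qquad \frac{C_2}{C_1}\to\frac{(3+2\sqrt2)(K-2)-5}{2}.$$
By Theorem 3.1(a), every efficient algorithm pays a term of order $K^2\log\log T/\Delta$ on this instance when $K$ is large. This happens even though the obvious plan, comparing every arm with the CW, is the right one. For $K=10$ the ratio is about $20.8$, and $C_2\log\log T$ exceeds $C_1\log T$ until $T\approx10^{41}$.

**Two arms.** Here $S=0$ and $\Phi_M=(M-1)C_1$. For almost every matrix, the optimal balanced regret is
$$C_1\Big(\log T+\big[(M-1)(\tfrac12-\beta)_+-\tfrac52+o(1)\big]\log\log T\Big).$$

## 7 CONCLUSION AND FUTURE WORK

We have determined the first non-leading term of the regret in multi-player dueling bandits. The quadratic number of pairs enters at order $\log\log T$. The number of players enters at this order only when exploration is shared and the communication rate is below $1/2$.

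Three questions remain. We do not resolve terms of order $o(\log\log T)$, which include the effect of delays. Our algorithm uses the horizon, and an anytime version would be of interest. Finally, the algorithm is designed to establish the optimal constants, and we make no claim about its running time or its performance at moderate horizons.

## A RELATED WORK

The closest single-player result is RMED2FH (Komiyama et al., 2015). It estimates $b$ by drawing every pair $\Theta(\log\log T)$ times, and its remainder bound is $O(K\log T/\log\log T+K^2\log\log T+K^{2+\epsilon})$. The idea of a planning phase of that length is theirs. Saha and Gaillard (2022) obtain $O(\sum_i\log T/\Delta_i)$ with no quadratic term, but their bound does not have the constant $C_1$. Saad et al. (2026) study the cost of locating informative entries when the goal is identification.

For ordinary bandits, Honda and Takemura (2015) and Garivier et al. (2019) show that the second-order term has order $-\log\log T$. The negative part of $C_2$ has the same origin. The term $S$ has no counterpart there, because an ordinary arm can be tested in only one way.

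Howson et al. (2024) transfer single-player guarantees to networks at an additive cost independent of $T$, by communicating in every round. Wang et al. (2023) and Barnea et al. (2025) obtain small individual regret with limited communication. Their bounds are not sharp at the order considered here.

Several of our tools are borrowed. Program (1) has the form introduced by Graves and Lai (1997), and Algorithm 1 follows an estimate-then-test pattern as in Dong and Ma (2023). The cost $\frac12\log n$ of one unknown parameter is due to Pollak (1978) in sequential testing and Rissanen (1984) in coding. We combine Rissanen's counting argument with the rectangle property of protocols (Kushilevitz and Nisan, 1997). Choosing a test's alternative from independent data also underlies Wasserman et al. (2020), and the checksum is a real-valued parity check.

## B LOWER BOUND PROOF

Fix an efficient algorithm and a regular $Q$, and let $\mathbb P$ be the law of the whole history. Let $N_e^m$ count the draws of pair $e$ by player $m$, and let $N_e=\sum_mN_e^m$. Definition 2.1(a) gives $\mathbb EN_e=O(L)$. Write $e_i=\{i,b(i)\}$ and $d_i=d_{i\,b(i)}$. By the definition of $a_e$,
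$$\mathcal R(T)\ge\sum_{i\ne w}\rho_iI_i+W,\qquad I_i=\sum_{j\in\mathcal O_i}d_{ij}N_{ij},\qquad W=\sum_{e\text{ side}}a_eN_e.\tag{3}$$

Order the draws by round and then by player. For the law $\mathbb P'$ under any other matrix $Q'$, the chain rule gives
$$\mathrm{KL}(\mathbb P,\mathbb P')=\sum_e\mathbb EN_e\,\mathrm{KL}(q_e,q_e').$$
It also gives, for any event $\mathcal A$,
$$\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(\mathcal A)\Big[\log\frac1{\mathbb P'(\mathcal A)}+\mathrm{KL}\big(\mathbb P(\cdot|\mathcal A),\mathbb P'(\cdot|\mathcal A)\big)\Big]-\log2 .$$

### B.1 The Evidence Against Each Arm

For $j\in\mathcal O_i$, form $Q^{ij}$ by raising every entry $q_{ik}$ with $k\in\mathcal O_i$ to $1/2+1/L$. There is one exception: if $j\neq w$, raise $q_{iw}$ to $1/2+1/\ell$. For large $T$, the matrix $Q^{ij}$ has CW $i$ and minimal gap $1/L$. Let $\mathbb P_i$ be the law under $Q^{i\,b(i)}$.

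Let $\mathcal A$ be the event that player 1 draws $(w,w)$ in at least $T/2$ rounds. Markov's inequality gives $\mathbb P(\mathcal A^c)=O(L/T)$. Under $\mathbb P_i$ the expected regret is at most $BL^2$. Each draw of $(w,w)$ then costs $1/L$ if $b(i)=w$, and $1/\ell$ otherwise. Hence $\mathbb P_i(\mathcal A)$ is at most $2BL^3/T$ or $2BL^2\ell/T$, respectively. In both cases,
$$\log\frac1{\mathbb P_i(\mathcal A)}\ge L-(\kappa_i+\tfrac12)\ell-o(\ell).\tag{4}$$

We have $\mathrm{KL}(q,1/2+x)\le\mathrm{KL}(q,1/2)+O(x)$ for small $x>0$, and an entry raised to $1/2+1/\ell$ belongs to a side pair. Therefore
$$\mathrm{KL}(\mathbb P,\mathbb P_i)\le\mathbb EI_i+O(1)+O(\mathbb EW/\ell).$$
Put $H_i=\mathrm{KL}(\mathbb P(\cdot|\mathcal A),\mathbb P_i(\cdot|\mathcal A))\ge0$. Combining these bounds with (3) yields
$$\mathbb E\mathcal R(T)\ge C_1L-\sum_i\rho_i(\kappa_i+\tfrac12)\ell+(1-o(1))\Big(\mathbb EW+\sum_i\rho_iH_i\Big)-o(\ell).\tag{5}$$
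By Definition 2.1(b), it follows that at every regular matrix
$$\mathbb EW\le L^{o(1)}.\tag{6}$$

We next show that for every $\xi>0$,
$$\mathbb P\big(d_iN_{e_i}\ge(1-\xi)L\big)\to1.\tag{7}$$
Let $\Lambda=\log(d\mathbb P/d\mathbb P_i)$. By (4),
$$\mathbb P\big(\mathcal A,\ \Lambda\le(1-\xi/2)L\big)\le T^{1-\xi/2}\,\mathbb P_i(\mathcal A)\to0.$$
Write $q'$ for the entries of $Q^{i\,b(i)}$. Then $\Lambda-\sum_{j\in\mathcal O_i}N_{ij}\mathrm{KL}(q_{ij},q'_{ij})$ is a sum of martingale differences with variance $O(\sum_j\mathbb EN_{ij})=O(L)$. By (6), the subtracted sum differs from $d_iN_{e_i}$ by $o(L)$ in mean. Thus $(\Lambda-d_iN_{e_i})/L\to0$ in probability, which proves (7).

### B.2 The Cost of Learning the Plan

Let $Q'\in\mathrm{Alt}(Q)$. Every $i\ne w$ still loses to $b(i)$, so $Q'$ has CW $w$. Since its plan differs, some $e_i$ is a side pair of $Q'$.

By (7), the event $\{d_iN_{e_i}\ge L/2\}$ has probability tending to 1 under $Q$. By (6) applied at $Q'$, it has probability at most $L^{-1+o(1)}$ under $Q'$. Hence
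$$\sum_{e\text{ side}}\mathbb EN_e\,\mathrm{KL}(q_e,q'_e)\ge(1-o(1))\ell .$$
So every limit point of $(\mathbb EN_e/\ell)_{e\text{ side}}$ is feasible in (1). These vectors are bounded along any subsequence on which $\mathbb EW/\ell$ is bounded. Therefore
$$\liminf_T\mathbb EW/\ell\ge S(Q).\tag{8}$$
Equations (5) and (8) prove Theorem 3.1(a).

### B.3 The Cost of Unknown Entries

Suppose that the algorithm has rate $\beta$, and set
$$n_*=\lceil L/\ell\rceil,\qquad u=\ell/\sqrt L,\qquad \mu_1=\log(\sqrt L/\ell^2),\qquad\mu_2=(\mu_1-\log\nu_T)_+ .$$

**The exceptional set.** Fix $i\ne w$ and $j\in\mathcal O_i$. Let $F_m(\theta)$ be the event that player $m$ draws $\{i,j\}$ at least $n_*$ times and that the win frequency of $i$ in her first $n_*$ such draws is within $u$ of $\theta$. Under any probability measure, the probability of $F_m(\theta)$ integrates over $\theta$ to at most $2u$.

Let $\mathbb P'$ be the law under $Q^{ij}$ conditioned on $\mathcal A$. This law does not change when $q_{ij}$ varies in $(0,1/2)$ with the other pairs fixed. By Markov's inequality and a union bound, all $\theta$ outside a set of measure $4M/\ell$ satisfy
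$$e^{\mu_1}\mathbb P'(F_m(\theta))\le1,\qquad e^{\mu_2}\mathbb P'(F_m(\theta)\mid\Pi=\pi)\le1\tag{9}$$
for every $m$ and every transcript $\pi$ of positive probability. The second inequality is automatic if $\mu_2=0$. If $\mathcal A$ is null we impose no condition. This does not occur for fixed $Q$ and large $T$, because the laws under $Q$ and $Q^{ij}$ are equivalent.

Let $\mathcal X_T$ be the set of regular $Q$ for which (9) fails at $\theta=q_{ij}$ for some $i$ and $j\in\mathcal O_i$. Probabilities of events are polynomials in the matrix entries, so $\mathcal X_T$ is measurable. By Fubini's theorem its measure is at most $4MK^3/\ell$. By Fatou's lemma, almost every $Q$ lies outside $\mathcal X_T$ for infinitely many $T$. From now on, consider only such $T$, and take $j=b(i)$ and $\theta=q_{ij}$.

**Conditional independence.** Let $\omega_m$ consist of player $m$'s private randomness and her table of potential outcomes. The $\omega_m$ are independent. The event $\Pi=\pi$ holds exactly when every player, given the incoming messages of $\pi$, produces the outgoing messages of $\pi$. It is therefore a product event in $(\omega_1,\dots,\omega_M)$. On this event, $F_m(\theta)$ depends only on $\omega_m$, and $\mathcal A$ depends only on $\omega_1$. So the events $F_m(\theta)$ are independent under $\mathbb P'(\cdot\mid\Pi=\pi)$.

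**The divergence bound.** Let $k$ be the number of these events that occur, and put
$$f=\mu_1\mathbf 1\{k\ge1\}+\mu_2(k-1)_+ .$$
By independence,
$$\mathbb E'e^f\le1+\sum_{\emptyset\ne U\subseteq[M]}\ \sum_\pi\mathbb P'(\pi)\,e^{\mu_1+\mu_2(|U|-1)}\prod_{m\in U}\mathbb P'(F_m(\theta)\mid\pi)\le2^M .$$
For the last step, apply the second inequality in (9) to all but one member of $U$, sum over $\pi$, and apply the first inequality. The variational formula for relative entropy now gives $H_i\ge\mathbb E[f\mid\mathcal A]-M\log2$.

Let $\bar k_i=|\{m:N^m_{e_i}\ge n_*\}|$. Hoeffding's inequality, applied to each player's first $n_*$ potential outcomes on $e_i$, gives $\mathbb P(k=\bar k_i)\to1$. By (7), $\mathbb P(\bar k_i\ge1)\to1$. Therefore
$$H_i/\ell\ge\tfrac12+(\tfrac12-\beta)_+\,\mathbb E(\bar k_i-1)_+-o(1).\tag{10}$$

For an arbitrary algorithm, regard the whole group as one player who makes $M$ draws per round and has an empty transcript. The same argument gives $H_i/\ell\ge1/2-o(1)$. Together with (5) and (8), this proves Theorem 3.1(b).

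### B.4 Balanced Algorithms

Set $s_{im}=N^m_{e_i}/N_{e_i}$ if $N^m_{e_i}\ge n_*$, and $s_{im}=0$ otherwise. Row $i$ then has $\bar k_i$ nonzero entries. Note that $\mathcal R_m(T)\ge\sum_i\rho_id_iN^m_{e_i}$. For any $\xi>0$, (7) and balance show that, with probability tending to 1,
$$1-\xi\le\sum_ms_{im}\le1\quad\forall i,\qquad\sum_i\rho_is_{im}\le C_1/M+\xi\quad\forall m.$$
There are finitely many possible supports. If a support carries such matrices for arbitrarily small $\xi$, then by compactness it contains the support of a matrix feasible for $\Phi_M$. Choosing $\xi$ small enough, we obtain $\sum_i\rho_i(\bar k_i-1)\ge\Phi_M$ with probability tending to 1. Substituting (8) and (10) into (5) proves Theorem 3.1(c). ∎

## C PLANNING PROOFS

Let
$$\varphi(x)=\mathrm{KL}(1/2-x,1/2)=\sum_{k\ge1}\frac{(2x)^{2k}}{2k(2k-1)}.$$
On $(0,1/2]$, the ratio $\varphi(x)/x^2$ is increasing and lies in $[2,4]$.

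**Lemma C.1.** *Let $j,k\in\mathcal O_i$ be distinct. Lowering $q_{ij}$ by $\xi\in(0,q_{ij})$ multiplies $\rho_{ij}/\rho_{ik}$ by at most $1/(1+2\xi)$. Consequently, almost every matrix in $\mathcal Q_{\rm CW}$ is regular. The same holds among the matrices that agree with a given regular $Q$ on its main pairs, with Lebesgue measure on the side entries.*

*Proof.* Let $x=1/2-q_{ij}$. If $j\ne w$, then $\rho_{ij}$ is proportional to $1/\varphi(x)$ and $\rho_{ik}$ is unchanged. If $j=w$, then $\rho_{ij}=x/(2\varphi(x))$ and $\rho_{ik}$ increases. In both cases the ratio is multiplied by at most $x/(x+\xi)\le1/(1+2\xi)$.

So, with the other entries fixed, a tie $\rho_{ij}=\rho_{ik}$ occurs for at most one value of $q_{ij}$, and Fubini's theorem applies. For the last claim, at least one of the two pairs in a tie is a side pair, since arm $i$ loses only one main pair. ∎

**Lemma C.2.** *Let $Q$ be regular, let $\eta$ be feasible in (1) with positive entries, and let $\xi>0$. Put $n_e=\lceil(1+\xi)\eta_e\ell\rceil$ on side pairs and $n_e=n_1$ on main pairs. For large $T$, this vector certifies every $\tilde Q$ with $\|\tilde Q-Q\|\le r$.*

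*Proof.* For large $T$ we have $n_0\le n_e\le n_1$, and every such $\tilde Q$ is regular with plan $p(Q)$. If the claim fails, then along a sequence $T\to\infty$ there are matrices $X^T\to Q$ and regular matrices $Q^T$ with $p(Q^T)\ne p(Q)$ that violate (2). Pass to a subsequence on which $Q^T\to Q^\infty$.

Since $n_1/\ell\to\infty$, the limit $Q^\infty$ agrees with $Q$ on main pairs. By lower semicontinuity,
$$\sum_{e\text{ side}}\eta_e\mathrm{KL}(q_e,q^\infty_e)\le\frac1{1+\xi}.$$
In particular, all entries of $Q^\infty$ lie in $(0,1)$. We show that $Q^\infty$ is in the closure of $\mathrm{Alt}(Q)$, which contradicts the feasibility of $\eta$.

For large $T$, every $i\ne w$ loses to $b(i)$ in $Q^T$, so the CW of $Q^T$ is $w$. Along a further subsequence there are fixed $i$ and $j\ne b(i)$ with $\rho_{ij}(Q^T)/\rho_{i\,b(i)}(Q^T)<1$. The pair $\{i,j\}$ is a side pair of $Q$.

Reset the main entries of $Q^T$ to those of $Q$. These entries are bounded away from $1/2$, so the ratio changes by a factor $1+o(1)$. Next lower entry $(i,j)$ by a small fixed $\xi'>0$. By Lemma C.1, the ratio is again below 1 for large $T$. By the same lemma, an arbitrarily small perturbation of the side entries makes the matrix regular. The result lies in $\mathrm{Alt}(Q)$ and is within $2\xi'$ of $Q^\infty$. ∎

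**Proof of Lemma 4.1.** The duration is immediate. We use Chernoff's bound in the following form: the mean of $n$ independent Bernoulli$(q)$ variables lies in a closed interval $I$ with probability at most $\exp(-n\min_{x\in I}\mathrm{KL}(x,q))$.

Let $\mathcal E$ be the event that every empirical matrix formed in Algorithm 1 is within $r$ of $Q$. Each entry uses at least $n_0$ fresh draws, so $\mathbb P(\mathcal E^c)=O(e^{-2\ell^{1/4}})$ uniformly.

(a) The first claim follows from the bound on $\mathcal E^c$. For the second, condition on step 1, and let $V_w^\circ$ be the value of $V_w$ in case of acceptance. Acceptance requires $x_{wj}\le\tilde q_{wj}+2r$ for all $j\ne w$, whereas $q_{wj}>1/2$. By Chernoff's bound and independence across pairs, it has probability at most $e^{-V_w^\circ}$. Otherwise $V_w=0$. Hence $\mathbb Ee^{V_w}\le2$.

(b) Condition on step 1 and suppose that $p(\tilde Q)\ne p(Q)$. If a certifying vector is used, then (2) applies with $Q'=Q$. By Chernoff's bound, acceptance has probability at most $e^{-\ell}=1/L$. Step 3 returns a wrong plan with probability $e^{-\Omega(h\ell)}=o(1/L)$, since the plan is locally constant.

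(c) The event $\mathcal E^c$ contributes $O(h\ell)\,\mathbb P(\mathcal E^c)=o(1)$. On $\mathcal E$ and for large $T$, the candidate after step 1 is $w$, a certifying vector exists by Lemma C.2, and the leader accepts. Step 1 costs $O(\sqrt\ell)$. Step 2 costs
$$\sum_{e\text{ side}}a_en_e+\sum_{i\ne w}\rho_i\sum_{j\in\mathcal O_i}d_{ij}n_{ij}.$$
Since $rn_1=o(\ell)$, each inner sum is $V_i+o(\ell)$. Moreover $a_e(\tilde Q)=a_e+O(r)$. The minimality of $n$ and Lemma C.2 therefore bound the first sum by $(1+\xi)\ell\sum_ea_e\eta_e+o(\ell)$. Let $\xi\downarrow0$ and take the infimum over positive feasible $\eta$, which equals $S(Q)$. ∎

## D VERIFICATION PROOFS

### D.1 Proof of Lemma 5.1

(a) Write $x=(1-t)/2$ with $t\in[0,1]$. The $(1+2\Delta)$-th moment of one factor in $E_n$ is
$$(\tfrac12+\Delta)(1-t)^{1+2\Delta}+(\tfrac12-\Delta)(1+t)^{1+2\Delta}.$$
This is convex in $t$. It equals 1 at $t=0$ and $(1-2\Delta)2^{2\Delta}\le1$ at $t=1$, so it is at most 1 throughout. By Jensen's inequality, $E_n^{1+2\Delta}$ is bounded by the average over $J$ of the products raised to the power $1+2\Delta$. That average is a nonnegative supermartingale starting at 1. Ville's inequality gives the claim.

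(b) Let $u=\lambda^{-1/2}$, $d=\mathrm{KL}(\theta,1/2)$, and
$$Z_t=\frac1u\int_\theta^{\theta+u}\log\big((2x)^{y_t}(2-2x)^{1-y_t}\big)\,dx .$$
Restricting the integral in $E_n$ and using Jensen's inequality gives $\log E_n\ge\sum_{t\le n}Z_t-\log(|J|/u)$. The $Z_t$ are i.i.d. and at most $\log2$. For $\theta<x\le1/2$ we have $\mathrm{KL}(\theta,x)\le2(x-\theta)^2/x$, so
$$\mathbb EZ_1\ge d-2\min\{u,u^2/\theta\}.$$
When $\mathbb EZ_1>0$, Wald's identity for the first passage of this random walk gives
$$\mathbb E\tau\cdot\mathbb EZ_1\le\lambda+\log(2|J|\sqrt\lambda)\le2\lambda .$$
Under the hypothesis of (b), $\mathbb EZ_1\ge(1/2-\theta)^2$, which proves the claim.

(c) Now $\mathbb EZ_1=d-O(1/\lambda)$, so the last display gives the bound on $\mathbb E\tau$. The $Z_t$ are bounded by a constant depending only on $\theta$. At $n=\lfloor(\lambda+\xi L)/d\rfloor$, the mean of $\sum_{t\le n}Z_t$ exceeds $\lambda+\log(|J|/u)$ by $\xi L-o(L)$, and its variance is $O(L)$. Chebyshev's inequality gives the tail bound. ∎

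### D.2 The Elimination Routine

In each sweep, the player draws every pair of surviving arms once. After sweep $n$, she deletes every arm whose win frequency against some survivor is below $1/2-\sqrt{L/n}$. If one arm remains, she draws it against itself. If none remains, she plays arbitrarily.

By Hoeffding's inequality, with probability at least $1-2K/T$, all frequencies involving $w$ stay within $\sqrt{L/n}$ of their means. Then $w$ survives, and arm $i$ is deleted within $4L/\Delta_i^2+1$ sweeps. It contributes at most $K\Delta_i/2$ per sweep. The expected regret is therefore $O(L/\Delta_{\min})$ uniformly.

### D.3 Proof of Theorem 5.2

Condition on the history of Algorithm 1, and view the streams as independent infinite sequences. Stream $(i,m)$ has mean $\theta_i=q_{i\,\hat b(i)}$. We use three facts.

- The interval $J_{im}$ is a function of the other streams. So Lemma 5.1 applies to stream $(i,m)$ conditionally on them.
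- Since $\tau_{im}\ge\lambda_{im}\ge n_2$, the draws of step 2 are counted in $\tau_{im}$.
- If $\theta_i+\lambda_{im}^{-1/2}\le1/2$, then $J_{im}\supseteq[\theta_i,\theta_i+\lambda_{im}^{-1/2}]$ except with probability $O(e^{-2\ell^2})$, uniformly. Indeed, when the means used to build $J_{im}$ are accurate to within $v$, the projected prediction is within $(2K-2)v$ of $\theta_i$, and $\lambda_{im}^{-1/2}\le v$.

Everything before the decision lasts $O(hL)$ rounds. Failures of the third fact therefore contribute $o(1)$ to the expected regret of this period.

**Wrong commitments.** Suppose that $\hat w\ne w$, and let $j=\hat b(w)$. Commitment requires all $M$ tests of arm $w$ to succeed. The leader's test depends only on stream $(w,1)$. Given her streams and all streams of the other arms, the followers' tests have fixed intervals and independent data. By Lemma 5.1(a) and $z_w\ge L/2$, the probability of commitment is at most
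$$e^{-(1+2\Delta_j)z_w}\le e^{-z_w}e^{-\Delta_jL}.$$
Commitment costs at most $MT\Delta_{\hat w}$, so its conditional expected cost is at most
$$Me^{V_w}\Delta_jL^3e^{-\Delta_jL}\ \text{ if }j=\hat w,\qquad Me^{V_w}L^2e^{-\Delta_jL}\ \text{ otherwise.}\tag{11}$$
Since $x^2e^{-x}\le1$ and $xe^{-x}\le1$, both expressions are at most $Me^{V_w}L/\Delta_j$. By Lemma 4.1(a), the expected cost is at most $2ML/\Delta_{\min}$. For fixed $Q$, (11) shows that it is $o(1)$.

**The uniform guarantee.** Wrong commitments and the elimination routine have been bounded, so it remains to consider the $O(hL)$ rounds before the decision. If $\Delta_{\min}\le1/h$, they cost $O(L/\Delta_{\min})$.

Suppose that $\Delta_{\min}>1/h$. Algorithm 1 and the event $\|Y-Q\|>r$ together contribute $O(L)$ uniformly. Now let $\|Y-Q\|\le r$. Since $r=o(1/h)$, for $T\ge T_0$ the matrix $Y$ has CW $w$ and gaps $\hat\Delta_k\ge\Delta_k/2$. In particular, idle players incur no regret in Algorithm 2.

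Let $j=\hat b(i)$ and $\hat x=1/2-Y_{ij}$. The inequality $\rho_{ij}(Y)\le\rho_{iw}(Y)$ gives
$$4\hat x^2\ge\varphi(\hat x)\ge2\hat\Delta_i(\hat\Delta_i+\hat\Delta_j)\ge\Delta_i(\Delta_i+\Delta_j)/2 .$$
For $T_0$ large enough it follows that $1/2-\theta_i\ge\hat x-r\ge\hat x/2$, and
$$(1/2-\theta_i)^2\ge\frac{\Delta_i(\Delta_i+\Delta_j)}{32}\ge\frac1{32h^2}\ge\frac2{\sqrt\ell}.$$
By Lemma 5.1(b), each test of arm $i$ has expected cost at most $32L/\Delta_i+o(1)$. This proves Definition 2.1(a), with the horizons below $T_0$ absorbed in $B$.

**The second-order term.** Fix a regular $Q$. By Lemma 4.1(b), the plan is wrong with probability $O(1/L)$. Including the regret after the decision, this event contributes $O(h)=o(\ell)$.

Suppose that the plan is correct. By Lemma 5.1(c), a test fails with probability $O(1/L)$, so the elimination routine contributes $O(1)$. Idle draws and commitment cost nothing. A draw of $\{i,b(i)\}$ costs $\rho_id_{i\,b(i)}$, so the tests of arm $i$ have conditional expected cost at most
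$$\rho_i\Big(z_i+\tfrac12\log\lambda_{i1}+\sum_{m\ge2}\log\big(4Kv\sqrt{\lambda_{im}}\big)\Big)+O(1).$$
Since $v=\ell/\sqrt{n_2}$, this equals
$$\rho_i\Big(z_i+\tfrac12\log n_2+\tfrac12\sum_{m}\log\frac{\lambda_{im}}{n_2}\Big)+O(\log\ell).$$
We have $\log n_2=2\sigma\ell+O(\log\ell)$. Also, $\lambda_{im}=n_2$ when $s_{im}=0$, and $\lambda_{im}\le L$ always. Finally, $z_i=L-(\kappa_i+1/2)\ell-V_i$. The cost is therefore at most
$$\rho_i\Big(L-\kappa_i\ell-V_i+(k_i(s)-1)(\tfrac12-\sigma)\ell\Big)+O(\log\ell).\tag{12}$$

Sum (12) over $i$, take expectations, and add Lemma 4.1(c). The credits $V_i$ cancel. In leader mode $k_i(s)=1$, which proves part (a).

For shared mode, take a minimizer for $\Phi_M(Q)$. Round its entries down to the grid, and give the remainder of each row to a player already in its support. This changes entries by $O(1/\ell)$ and does not enlarge the support. When $\|Y-Q\|\le r$, we have $\rho_i(Y)=\rho_i+O(r)$, so the rounded matrix is feasible in step 1 for large $T$. With probability tending to 1, the chosen $s$ therefore satisfies
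$$\sum_i\rho_i(k_i(s)-1)\le\Phi_M+o(1),\qquad\max_m\sum_i\rho_is_{im}\le C_1/M+o(1).\tag{13}$$
Since $k_i(s)\le M$ always, (12) and (13) give the bound in part (b). Definition 2.1(b) follows in both modes.

**Balance.** Fix $\xi>0$. With probability tending to 1, the plan is correct, (13) holds, and all tests succeed with $d_{i\,b(i)}\tau_{im}\le\lambda_{im}+\xi L$. Since $\lambda_{im}\le s_{im}L+o(L)$, on this event
$$\mathcal R_m(T)\le\big(C_1/M+\xi C_1+o(1)\big)L\qquad\forall m.$$

**Communication.** All broadcasts occur in predetermined rounds. The candidate, the plan and the decision bits have $O(1)$ possible values. The credits and the shares have $\ell^{O(1)}$ possible values. The checksum has $O(1+1/v)=O(L^\sigma)$ possible values. Hence $\nu_T\le L^{\sigma+o(1)}\le L^{\beta+o(1)}$. ∎

## E PROOF OF PROPOSITION 6.1

(a) The main pairs determine all the gaps, so $\Delta_i$ and $\rho_{iw}$ are constant on $\mathrm{Alt}(Q)$. A regular matrix with these gaps has a different plan exactly when $q'_{ij}<t_{ij}$ for some distinct $i,j\ne w$. Changing only that entry shows that (1) requires $\eta_{\{i,j\}}\ge1/\mathrm{KL}(q_{ij},t_{ij})$. Conversely, these inequalities imply every constraint in (1), because $q_{ij}>t_{ij}$. The program separates over pairs, which gives the formula.

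(b) For the upper bound, lay intervals of lengths $\rho_i$ end to end and cut the result into $M$ equal parts. This uses at most $M-1$ cuts.

For the lower bound, consider the bipartite graph on arms and players given by the support of a feasible $s$. Every player has load exactly $C_1/M$. If the graph is connected, it has at least $(K-1)+M-1$ edges, so $\sum_i(k_i(s)-1)\ge M-1$.

If it is disconnected, a component gives a relation $\sum_{i\in U}\rho_i=(k/M)C_1$ with an integer $0<k<M$. Every $\rho_i$ has a nonzero coefficient in this relation. For each fixed plan, some entry of $Q$ affects exactly one $\rho_i$, and does so strictly monotonically. We may take $q_{i\,b(i)}$ for an arm with $b(i)\ne w$, or any $q_{iw}$ if there is no such arm. By Fubini's theorem, each of the finitely many possible relations holds only on a null set. ∎
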